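# The Limits of Noise Design in Bayesian Strategic Learning with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner deploys a linear scoring rule in $\mathbb R^d$ and reveals it through additive noise. Bayesian agents with Gaussian priors and quadratic costs then modify their features. For Gaussian noise, Avasarala, Wang and Ziani (2025) showed that the resulting group disparities are bounded and determined when they can be removed. For groups with equal costs, they also bounded the disparities in terms of the distance between the prior means.

We determine how far these results extend when the noise may have *any* distribution, tuned to the instance. Disparities remain bounded uniformly over all noise laws, with no moment assumption. For a common prior, we give explicit bounds and construct noise that asymptotically attains them as $d\to\infty$, for every rule, prior mean and positive definite cost gap. For example, suppose that the prior has variance $\gamma^2$ and is centered at the deployed rule $\theta_*$, and that the cost gap is isotropic. Gaussian noise never equalizes score gains, and it equalizes utility gains only if $\|\theta_*\|^2\le d\gamma^2/4$. With the best additive noise, the two thresholds are asymptotically $\log(4/3)\,d\gamma^2$ and $\kappa d\gamma^2$, where $\kappa\approx1.652$.

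The bounds for unequal priors fail for general noise. We find the asymptotically sharp replacement for the score bound, whose slope grows at least linearly in $d$. We also show that, in high dimension, a gap of order $\gamma/\sqrt d$ between the prior means lets one signal inform one group almost perfectly while misleading the other almost as much as additive noise can.

## 1 Introduction

People who are scored by an algorithm adapt to it, and some can adapt more cheaply than others. They seldom know the scoring rule exactly. The institution that deploys the rule therefore influences the gap between groups through what it discloses.

Avasarala, Wang and Ziani (2025), henceforth AWZ, study this effect when the learner releases its rule $\theta_*$ plus Gaussian noise of variance $\sigma^2$. For Bayesian agents with Gaussian priors, they reach three conclusions:

1. Disparities stay bounded as $\sigma$ varies. In contrast, the utility disparity is unbounded for naive agents, who take the signal literally.
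2. Explicit conditions determine whether some $\sigma$ achieves *Neutrality*, meaning zero disparity.
3. Groups with equal costs and nearly equal prior means have nearly equal outcomes.

Their proofs use the fact that Gaussian noise makes the posterior mean linear in the signal, and they list the Gaussian assumption among their limitations. However, the learner chooses the noise and need not make it Gaussian. This raises two questions. Which of the three conclusions hold for every additive noise? How much more can a learner achieve by choosing the shape of the noise as well as its scale?

**Summary of Contributions.** We keep the model of AWZ and allow any noise law. A single length governs our results:
$$\rho=\sqrt{\|\theta_*-\theta_0\|^2+\gamma^2d\log(4/3)},$$
where $\mathcal N(\theta_0,\gamma^2I)$ is the prior. Our upper bounds hold in every dimension. Our constructions approach them as $\rho/\gamma\to\infty$, and in particular as $d\to\infty$.

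- In Section 3, we prove an **exponential moment inequality** for an agent's posterior error that holds for every additive noise. It implies that Bayesian disparities are bounded uniformly over all noise laws.
- In Section 4, we find the **asymptotic range of each disparity** under a common prior, for arbitrary cost matrices $A_1\prec A_2$. This gives asymptotically sharp thresholds for Neutrality. The extremal noise makes Bayesian agents act like naive ones.
- In Section 5, we consider **equal costs and unequal priors**, with prior means at distance $r$. For $r\ll\rho$, the factor $r$ in the score bound of AWZ must be replaced by $(1+o(1))\,2\rho\tanh(\rho r/2\gamma^2)$. When $\gamma^2/\rho\ll r\ll\rho$, the utility disparity can be almost as large as the greatest loss that additive noise can cause either group.

**Related work.** Strategic classification was formalized by Hardt et al. (2016). Hu et al. (2019) and Milli et al. (2019) studied the effects of unequal costs. Jagadeesan et al. (2021) introduced noisy responses, and Cohen et al. (2024) studied Bayesian agents. The information-overlap proxy is due to Bechavod et al. (2022). The closest work is AWZ, whose model and metrics we use. We know of no earlier bounds in this model for non-Gaussian noise. Unlike Bayesian persuasion (Kamenica and Gentzkow, 2011), the model evaluates outcomes at one fixed rule, with no averaging over the prior.

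Chambers and Healy (2011, 2012) show that general additive noise can defeat the usual intuitions about updating toward a signal. Chen (2023) considers a question complementary to ours. He fixes Gaussian noise on the line, varies the prior, and bounds the error of the posterior mean uniformly in $\sigma$ under a tail condition. Owhadi et al. (2015) show that posteriors can be extremely sensitive to priors. Section 5 quantifies this sensitivity for shifts of a Gaussian prior.

We use two classical tools: the Schur test for the upper bounds, and random coding with expurgation (Gallager, 1965) for the constructions. When the prior is centered at $\theta_*$, our inequality (A.3) is a close relative of the maximum diversity theorem of Leinster and Meckes (2016). That theorem identifies the maximum of $\sum_ip_i/(Zp)_i$ over probability vectors $p$, for a symmetric similarity matrix $Z$.

## 2 Model and preliminaries

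The learner deploys a rule $\theta_*\in\mathbb R^d\setminus\{0\}$, which gives features $x$ the score $\theta_*^\top x$. An agent in group $g\in\{1,2\}$ can change their features by $\Delta x$ at cost $\frac12\Delta x^\top A_g\Delta x$, where $A_g\succ0$. We write $\|x\|_G^2=x^\top Gx$. Norms without a subscript are Euclidean or spectral, and logarithms are natural.

**Principal-Agent interaction.** The learner announces a Borel probability measure $\nu$ on $\mathbb R^d$, the same for both groups. Each agent observes
$$S=\theta_*+N,\qquad N\sim\nu.$$
AWZ take $\nu=\mathcal N(0,\sigma^2I)$. As with $\sigma$ in their work, the learner may tune $\nu$ to the instance, and agents draw no inference from the choice itself.

Group $g$ has prior $\mathcal N(\omega_g,\gamma^2I)$, with $\gamma>0$. Given $S=s$, its posterior is the law of $\theta=s-N'$, where $N'$ has law proportional to
$$\exp\!\big(-\|s-n'-\omega_g\|^2/2\gamma^2\big)\,\nu(dn').\tag{1}$$
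This is the unique version of the posterior that is continuous in $s$. We write $\hat\theta_g$ for its mean. The agent chooses $\Delta x_g$ to maximize posterior expected score minus cost. In all expectations below, $\theta_*$ is fixed.

**Fairness metrics.** The *score disparity* and the *utility disparity* are
$$\mathcal F_s(\nu)=\mathbb E[\theta_*^\top\Delta x_1]-\mathbb E[\theta_*^\top\Delta x_2],\qquad \mathcal F_u(\nu)=\mathbb E[\Delta u_1]-\mathbb E[\Delta u_2],$$
where $\Delta u_g=\theta_*^\top\Delta x_g-\frac12\|\Delta x_g\|_{A_g}^2$. Following AWZ, a positive value is called *Exploitation*, zero is *Neutrality*, and a negative value is *Burden*.

**Definition 2.1.** For $\delta\in\mathbb R^d$, $G\succ0$ and $0\le t<1/\|G\|$, let
$$\rho(\delta)=\sqrt{\|\delta\|^2+\gamma^2d\log(4/3)},$$
$$\Phi(t)=\delta^\top(I-tG)^{-1}\delta-\gamma^2\log\det\!\Big(I-\tfrac14(I+tG)^2\Big),$$
$$\mathcal M(G,\delta)=\min_{0<t<1/\|G\|}\frac{\Phi(t)}t.$$
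Also let
$$\kappa=\min_{0<t<1}\frac1t\log\frac4{(1-t)(3+t)}\approx1.6524.$$

**Lemma 2.2.** *We have $\|G\|\rho(\delta)^2\le\mathcal M(G,\delta)\le6\|G\|\rho(\delta)^2$. Moreover,*
$$4\|\delta\|^2+\kappa\,d\gamma^2\le\mathcal M(I,\delta)\le4\|\delta\|^2+2\log(16/7)\,d\gamma^2.$$

Since $2\log(16/7)\approx1.6534$, the last two bounds almost coincide.

## 3 Preliminaries: Agent Best Responses

We first express outcomes in terms of the posterior mean, and then bound its error for all noise laws at once. Proofs for Sections 2 and 3 are in Appendix A. The first lemma is the computation of AWZ, which does not depend on the noise law.

**Lemma 3.1.** *The best response is $\Delta x_g=A_g^{-1}\hat\theta_g$, and*
$$\Delta u_g=\tfrac12\|\theta_*\|^2_{A_g^{-1}}-\tfrac12\|\hat\theta_g-\theta_*\|^2_{A_g^{-1}}.$$

For general noise, $\hat\theta_g$ is no longer linear in the signal. The following inequality takes the place of the linear formula.

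**Theorem 3.2.** *Consider an agent with prior $\mathcal N(\omega,\gamma^2I)$, and let $\delta=\theta_*-\omega$. Draw the signal, draw $\theta$ from the resulting posterior, and set $Y=(\theta-\theta_*)/\gamma$. For every noise law $\nu$, every $h\in\mathbb R^d$ and every symmetric $B$ with $0\preceq B\prec I$,*
$$\mathbb E\,e^{\frac12Y^\top BY+h^\top Y}\le\det\!\Big(I-\tfrac14(I+B)^2\Big)^{-1/2}\exp\!\Big(\tfrac12\|h-\delta/\gamma\|^2_{(I-B)^{-1}}\Big).$$

**Corollary 3.3.** *In the same setting, for every $\nu$:*

1. *$\|\mathbb E\hat\theta-\omega\|\le\rho(\delta)$.*
2. *$\mathbb E\|\hat\theta-\theta_*\|_G^2\le\mathcal M(G,\delta)$ for every $G\succ0$.*
3. *$(\mathbb E\|P(\theta-\omega)\|^2)^{1/2}\le\rho(\delta)+\sqrt2\gamma$ for every orthogonal projection $P$ of rank at most two.*

Applying parts 1 and 2 to each group shows that both disparities are bounded uniformly in $\nu$, for any costs and prior means.

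**Remark 3.4.** Additivity cannot be dropped. Suppose that the signal reports only whether the rule lies in the union of a small ball around $\theta_*$ and a fixed distant ball. As the small ball shrinks, the posterior mean converges to a point of the distant ball. The error can therefore be made arbitrarily large.

## 4 Fairness under Arbitrary Noise

In this section both groups have prior mean $\theta_0$, and group 1 has lower costs: $A_1\prec A_2$. We write
$$D=A_1^{-1}-A_2^{-1}\succ0,\qquad\delta=\theta_*-\theta_0,\qquad\rho=\rho(\delta),$$
and call $D$ the *cost gap*. By Lemma 3.1,
$$\mathcal F_s=\theta_*^\top D\,\mathbb E\hat\theta,\qquad\mathcal F_u=\tfrac12\|\theta_*\|_D^2-\tfrac12\mathbb E\|\hat\theta-\theta_*\|_D^2.\tag{2}$$
Proofs are in Appendix B.

### 4.1 Score disparity

Under Gaussian noise, $\mathbb E\hat\theta$ stays on the segment between $\theta_*$ and $\theta_0$. General noise can move it a distance of almost $\rho$ from $\theta_0$, along any chosen direction.

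**Theorem 4.1.** *For every noise law $\nu$,*
$$|\mathcal F_s(\nu)-\theta_*^\top D\theta_0|\le\rho\,\|D\theta_*\|.$$
*There is an absolute constant $K_0$ such that every instance has finitely supported laws $\nu_+$ and $\nu_-$ with*
$$\pm\big(\mathcal F_s(\nu_\pm)-\theta_*^\top D\theta_0\big)\ge(\rho-K_0\gamma)\,\|D\theta_*\|.$$

**Corollary 4.2.** *If $\theta_*^\top D\theta_0>\rho\|D\theta_*\|$, then every additive noise gives Exploitation in scores. If $\theta_*^\top D\theta_0<(\rho-K_0\gamma)\|D\theta_*\|$, then some additive noise gives Neutrality in scores.*

By comparison, Gaussian noise gives Neutrality exactly when $\theta_*^\top D\theta_0<0$ (AWZ, Lemma 4.8). With general noise, the prior need not be misaligned with the rule.

The construction has a simple description. Translating a noise law does not affect the agents' responses. Up to such a translation, the learner reports the exact rule with tiny probability, and otherwise adds a random word from a code. In high dimension the code is so large that an exact report explains the observed signal better than the codewords do. The agent concludes that the signal is exact and responds as a naive agent would, although the signal is almost never exact.

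### 4.2 Utility disparity

**Theorem 4.3.** *For every noise law $\nu$,*
$$\tfrac12\big(\|\theta_*\|_D^2-\mathcal M(D,\delta)\big)\le\mathcal F_u(\nu)\le\tfrac12\|\theta_*\|_D^2,$$
*and full disclosure attains the upper bound. For every $\varepsilon\in(0,1)$ there is $K_\varepsilon$, depending only on $\varepsilon$, such that whenever $\rho\ge K_\varepsilon\gamma$, some finitely supported $\nu$ satisfies*
$$\mathcal F_u(\nu)\le\tfrac12\big(\|\theta_*\|_D^2-(1-\varepsilon)\mathcal M(D,\delta)\big).$$

The condition $\rho\ge K_\varepsilon\gamma$ holds for all instances once $d\ge4K_\varepsilon^2$. No assumption on the conditioning of $D$ is needed.

**Corollary 4.4.** *If $\|\theta_*\|_D^2>\mathcal M(D,\delta)$, then every additive noise gives Exploitation in utilities. If $\rho\ge K_\varepsilon\gamma$ and $\|\theta_*\|_D^2\le(1-\varepsilon)\mathcal M(D,\delta)$, then some additive noise gives Neutrality in utilities.*

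For Gaussian noise, with $\beta=\gamma^2/(\gamma^2+\sigma^2)$, the error in (2) equals
$$(1-\beta)^2\|\delta\|_D^2+\beta(1-\beta)\gamma^2\operatorname{Tr}D.$$
When $D=I$, this is at most $\|\delta\|^2+d\gamma^2/4$, whereas general noise reaches about $4\|\delta\|^2+1.652\,d\gamma^2$. For $\theta_0=\theta_*$ and $D$ a multiple of $I$, the table shows how large $\|\theta_*\|^2/(d\gamma^2)$ can be while Neutrality remains attainable.

| | Gaussian noise | Best additive noise, as $d\to\infty$ |
|---|---|---|
| Score | never attainable | $\log(4/3)\approx0.288$ |
| Utility | $1/4$ | $\kappa\approx1.652$ |

Anisotropic costs can widen the difference. For $\delta=0$, the Gaussian error is at most $\gamma^2\operatorname{Tr}D/4$, while $\mathcal M(D,0)\ge\|D\|\gamma^2d\log(4/3)$. The ratio has order $d$ when $\operatorname{Tr}D=O(\|D\|)$.

## 5 Fairness under Unequal Priors

To isolate the effect of information, we now take $A_1=A_2=A$. Write
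$$\omega_1=\theta_0+\tfrac r2u,\qquad\omega_2=\theta_0-\tfrac r2u,\qquad\|u\|=1,\quad r>0,$$
and keep $\delta=\theta_*-\theta_0$ and $\rho=\rho(\delta)$. AWZ take $\omega_g=\Pi_g\theta_*$ for orthogonal projections $\Pi_g$. In that case $r$ is the information-overlap proxy of Bechavod et al. (2022).

For Gaussian noise, Section 5 of AWZ gives
$$|\mathcal F_s|\le\|A^{-1}\|\,\|\theta_*\|\,r,\qquad|\mathcal F_u|\le\tfrac12\|A^{-1}\|\,\|\theta_*\|\,r,\tag{3}$$
where the second bound assumes that $A$ commutes with each $\Pi_g$. (Their statements have $\|A\|^{-1}$, but their argument yields $\|A^{-1}\|$. The two agree when $A$ is a multiple of $I$.) Proofs for this section are in Appendix C.

### 5.1 Score disparity

**Theorem 5.1.** *Let*
$$\bar\rho=\rho+r+2\gamma,\qquad T=2\bar\rho\tanh\frac{\bar\rho\,r}{2\gamma^2}.$$
*For every noise law $\nu$, we have $|\mathcal F_s(\nu)|\le\|A^{-1}\theta_*\|\,T$.*

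*Let $\varphi$ be the angle between $u$ and $A^{-1}\theta_*$. For every $\varepsilon\in(0,1)$ there is $K_\varepsilon$, depending only on $\varepsilon$, such that whenever $\rho\ge K_\varepsilon(\gamma+r)$, some finitely supported $\nu$ satisfies*
$$|\mathcal F_s(\nu)|\ge(1-\varepsilon)\,\frac{1+|\cos\varphi|}2\,\|A^{-1}\theta_*\|\,T.$$

In this regime the upper bound is asymptotically exact when $u$ and $A^{-1}\theta_*$ are parallel, and asymptotically within a factor of two in all cases. For small $r$ we have $T\approx r\bar\rho^2/\gamma^2$. Thus a signal can amplify a difference between priors by a factor of about $d\log(4/3)$ or more, whereas a Gaussian signal always shrinks it.

**Remark 5.2.** The score bound in (3) still holds for noise with a log-concave density. By Brascamp and Lieb (1976), a density $e^{-V}$ with $V(x)-\|x\|^2/2\gamma^2$ convex has covariance at most $\gamma^2I$. This applies to the posterior, so identity (C.1) gives $\|\mathbb E\hat\theta_1-\mathbb E\hat\theta_2\|\le r$.

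### 5.2 Utility disparity

Let $\mathcal L_g=\frac12\mathbb E\|\hat\theta_g-\theta_*\|_{A^{-1}}^2$ be the utility that group $g$ loses relative to full disclosure. Then $\mathcal F_u=\mathcal L_2-\mathcal L_1$.

**Theorem 5.3.** *Let $\mathcal L_{\max}=\frac12\max_g\mathcal M(A^{-1},\theta_*-\omega_g)$. For every noise law, both losses lie in $[0,\mathcal L_{\max}]$, and so $|\mathcal F_u|\le\mathcal L_{\max}$.*

*For every $\varepsilon\in(0,1)$ there is $K_\varepsilon$, depending only on $\varepsilon$, with the following property. If*
$$K_\varepsilon\gamma^2/\rho\le r\le\rho/K_\varepsilon,$$
*then under some finitely supported $\nu$, one group loses at most $\varepsilon\mathcal L_{\max}$ and the other loses at least $(1-\varepsilon)\mathcal L_{\max}$.*

The two groups have the same costs and face the same noise. Their priors can be within $O_\varepsilon(d^{-1/2})$ in total variation. Nevertheless, one group decodes the signal and recovers the rule, while the other takes the signal literally.

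**Example 5.4.** These effects occur in the projection model of AWZ. Let $A=I$, $\gamma=1$, $\theta_*=e_1$ and $r=d^{-1/4}$, and set
$$\omega_{1,2}=\tfrac{1\pm r}2\,e_1+\tfrac{\sqrt{1-r^2}}2\,e_2.$$
Since $\|\omega_g\|^2=\omega_g^\top\theta_*$, the vector $\omega_g$ is the projection of $\theta_*$ onto the line that $\omega_g$ spans. By (3), Gaussian noise keeps both disparities at most $d^{-1/4}$ in absolute value. By Theorems 5.1 and 5.3 and Lemma 2.2, as $d\to\infty$,
$$\sup_\nu|\mathcal F_s(\nu)|\sim2\sqrt{d\log(4/3)},\qquad\sup_\nu|\mathcal F_u(\nu)|\sim\kappa d/2.$$

## 6 Conclusion and Limitations

For agents with Gaussian priors, the three conclusions of AWZ extend to different degrees.

- *Boundedness* holds for every additive noise.
- *Neutrality* is attainable in a larger region than Gaussian noise allows. For a common prior, $\rho$ and $\mathcal M$ give the asymptotic boundary of that region.
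- *Similar priors* do not guarantee similar outcomes. Such a guarantee needs a restriction on the noise. For scores, log-concavity suffices.

**Limitations and Future Work.** Our constructions are sharp only as $\rho/\gamma\to\infty$, and we do not determine the exact extremes for small $\rho/\gamma$. They use random codes, which may be exponentially large. They also depend on $\theta_*$ more heavily than a tuned scalar $\sigma$ does, so agents who reasoned about the learner's choice of noise would need a different model. Finally, we treat the two disparities separately. The set of attainable pairs $(\mathcal F_s,\mathcal F_u)$ remains to be determined.

## A Proofs for the agents' responses

Dividing the rule, the prior means and the noise by $\gamma$ divides $\rho$ and $r$ by $\gamma$. It divides $\mathcal M$ and both disparities by $\gamma^2$. **We therefore take $\gamma=1$ in all proofs.**

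Let $k(x)=e^{-\|x\|^2/2}$. We use the Gaussian integral
$$\mathbb E_{X\sim\mathcal N(z,V)}\,k(x-X)=\det(I+V)^{-1/2}\exp\!\big(-\tfrac12\|x-z\|^2_{(I+V)^{-1}}\big).\tag{A.1}$$
For a symmetric matrix $B$ with $0\preceq B\prec I$, define the commuting positive definite matrices
$$C=\tfrac12(I+B),\qquad H=I-C,\qquad V=H^{-1}-I,\qquad\Sigma_B=C(I-C^2)^{-1}.$$

**Proof of Lemma 2.2.** The function $\Phi$ is increasing, with $\Phi(0)=\rho(\delta)^2$, and $1/t>\|G\|$. This gives $\mathcal M\ge\|G\|\rho(\delta)^2$. Taking $t=1/(2\|G\|)$ gives
$$\mathcal M\le\|G\|\big(4\|\delta\|^2+2d\log(16/7)\big).$$
This proves both upper bounds, since $16/7<(4/3)^3$. For $G=I$,
$$\frac{\Phi(t)}t=\frac{\|\delta\|^2}{t(1-t)}+\frac dt\log\frac4{(1-t)(3+t)}\ge4\|\delta\|^2+\kappa d.\qquad\square$$

**Proof of Lemma 3.1.** The agent maximizes the strictly concave function $\hat\theta_g^\top\Delta x-\frac12\|\Delta x\|_{A_g}^2$, so $\Delta x_g=A_g^{-1}\hat\theta_g$. Substituting into $\Delta u_g$ and completing the square gives the formula. $\square$

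**Proof of Theorem 3.2.** Let
$$p(n)=\int k(n-n')\,e^{-\delta^\top(n-n')}\,\nu(dn').$$
The integrand is positive and at most $e^{\|\delta\|^2/2}$, so $p$ is positive and continuous. By (1), we have $Y=N-N'$, where $(N,N')$ has law
$$\frac{k(n-n')\,e^{-\delta^\top(n-n')}}{p(n)}\,\nu(dn)\,\nu(dn').\tag{A.2}$$

*Step 1: a Schur test.* For measurable $f\ge0$, the AM–GM inequality gives
$$f(n)f(n')\le\tfrac12f(n)^2e^{-\delta^\top(n-n')}+\tfrac12f(n')^2e^{-\delta^\top(n'-n)}.$$
Multiply by $k(n-n')=k(n'-n)$ and integrate:
$$\iint f(n)f(n')\,k(n-n')\,\nu(dn)\,\nu(dn')\le\int f^2p\,d\nu.$$

*Step 2: duality.* For finite signed measures, set
$$\langle\mu,\mu'\rangle=\iint k(x-x')\,\mu(dx)\,\mu'(dx').$$
This form is positive semidefinite because $k$ is a characteristic function. Fix a finite positive measure $\mu$ and a radius $R$, and let
$$f=\frac{k*\mu}p\,\mathbf 1_{\{\|n\|\le R\}}.$$
This function is bounded, and $J:=\int f^2p\,d\nu=\langle f\nu,\mu\rangle$ is finite. By Cauchy–Schwarz and Step 1,
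$$J^2\le\langle f\nu,f\nu\rangle\langle\mu,\mu\rangle\le J\,\langle\mu,\mu\rangle.$$
Letting $R\to\infty$, we obtain
$$\int\frac{(k*\mu)^2}p\,d\nu\le\langle\mu,\mu\rangle.\tag{A.3}$$

*Step 3: a Gaussian test measure.* Take $\mu=\det(H)^{-1/2}\mathcal N(z,V)$. By (A.1), $(k*\mu)(n)=e^{-\|n-z\|_H^2/2}$ and
$$\langle\mu,\mu\rangle=\det(H)^{-1}\det(I+2V)^{-1/2}=\det(2H-H^2)^{-1/2}=\det(I-C^2)^{-1/2}.$$
Hence, for every $z\in\mathbb R^d$,
$$\int e^{-\|n-z\|_H^2}\,\frac{\nu(dn)}{p(n)}\le\det(I-C^2)^{-1/2}.\tag{A.4}$$

*Step 4: completing the square.* Let $y_0=(I-B)^{-1}(h-\delta)$. Since $2H=I-B$,
$$e^{\frac12y^\top By+h^\top y}\,k(y)\,e^{-\delta^\top y}=e^{-\|y-y_0\|_H^2}\exp\!\big(\tfrac12\|h-\delta\|^2_{(I-B)^{-1}}\big).$$
Compute the expectation in the theorem using (A.2), with $y=n-n'$. For each fixed $n'$, bound the integral over $n$ by (A.4) with $z=n'+y_0$. Integrating over $n'$ gives the result. $\square$

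**Proof of Corollary 3.3.** Theorem 3.2 with $B=I/2$ shows that $Y$ has moments of all orders. With $B=0$, and since $\theta-\omega=\delta+Y$, it gives
$$\mathbb E\,e^{h^\top(\theta-\omega)}\le e^{(\rho(\delta)^2+\|h\|^2)/2}.\tag{A.5}$$

For part 1, apply Jensen's inequality to (A.5) with $h=\mathbb E\theta-\omega=\mathbb E\hat\theta-\omega$. This gives $\|h\|^2\le(\rho(\delta)^2+\|h\|^2)/2$.

For part 2, take $B=tG$ and $h=0$ in the theorem. Jensen's inequality gives $t\,\mathbb E\|Y\|_G^2\le\Phi(t)$. Since $\hat\theta-\theta_*=\mathbb E[Y\mid S]$, we also have $\mathbb E\|\hat\theta-\theta_*\|_G^2\le\mathbb E\|Y\|_G^2$.

For part 3, average (A.5) over $h\sim\mathcal N(0,tP)$ with $0<t<1$. This gives
$$\mathbb E\,e^{t\|P(\theta-\omega)\|^2/2}\le e^{\rho(\delta)^2/2}/(1-t).$$
By Jensen's inequality and the bound $-\log(1-t)\le t/(1-t)$,
$$\mathbb E\|P(\theta-\omega)\|^2\le\frac{\rho(\delta)^2}t+\frac2{1-t}.$$
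The minimum of the right side over $t$ is $(\rho(\delta)+\sqrt2)^2$. $\square$

**Lemma A.1.** *Let $N$ be finitely supported, and let $Z\sim\mathcal N(0,I)$ be independent of $N$. Under the noise $\sigma N+\tau Z$, both disparities are continuous in $(\sigma,\tau)\in[0,1]^2$.*

**Proof.** Suppose that $N=n_j$ with probability $\nu_j$. The posterior mean at signal $s$ is a weighted average of the points
$$\omega+\frac{s-\omega-\sigma n_j}{1+\tau^2},$$
with weights proportional to $\nu_j\exp\big(-\|s-\omega-\sigma n_j\|^2/(2(1+\tau^2))\big)$. It is jointly continuous in $(s,\sigma,\tau)$ and bounded by a constant times $1+\|s\|$. The claim follows by dominated convergence. $\square$

In particular, all our finitely supported examples can be given smooth positive densities, with an arbitrarily small change in the disparities.

## B Proofs for the fairness analysis

### B.1 The noise construction

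Define
$$\Psi(B)=-\log\det(I-C^2)-\operatorname{Tr}(B\Sigma_B).$$
Let $f(b)=-\log(1-(1+b)^2/4)$. Then $\Psi(B)$ is the sum of $f(b)-bf'(b)$ over the eigenvalues $b$ of $B$. Since $f$ is convex, each term is at most $f(0)$. Hence
$$\Psi(B)\le\Psi(0)=d\log(4/3).\tag{B.1}$$

In the next two lemmas, $\rho$ is any number with $\rho\ge\sqrt d/2$. Every $\rho(\delta)$ satisfies this, because $\log(4/3)>1/4$. From here on, constants in $O(\cdot)$ depend only on the parameter $\eta$. When $B=0$ we take $\eta=1/2$ and $G=I$, so that they are absolute.

**Lemma B.1 (code).** *For each $\eta\in(0,1)$ there is $K=K(\eta)$ with the following property. Let $0\preceq B\preceq(1-\eta)I$ and $0\preceq G\preceq I$, and let $W$ be a subspace of dimension at most four. Then there is a nonempty finite set $\Xi\subset W^\perp$ such that:*

- *(a) $\sum_{\xi'\in\Xi\setminus\{\xi\}}k(\xi')\,k(\xi-\xi')\le e^{-\rho}k(\xi)$ for all $\xi\in\Xi$.*
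- *(b) The total weight $\Lambda=\sum_{\xi\in\Xi}k(\xi)$ satisfies $2\log\Lambda\ge\Psi(B)-K\rho$.*
- *(c) $\|\xi\|\le K\rho$ and $\|\xi\|_G^2\ge\operatorname{Tr}(G\Sigma_B)-K\rho$ for all $\xi\in\Xi$.*

**Proof.** Write $\Sigma=\Sigma_B$. The eigenvalues of $C$ lie in $[1/2,1-\eta/2]$, so $\|\Sigma\|\le1/\eta$. Let $P$ be the orthogonal projection onto $W$.

*A typical set.* Let $\mathcal T$ consist of all $x$ such that
$$\|Px\|^2\le32/\eta\qquad\text{and}\qquad\big|\|x\|_Q^2-\operatorname{Tr}(Q\Sigma)\big|\le4\sqrt d/\eta\quad\text{for }Q\in\{I,H,G\}.$$
For $\zeta\sim\mathcal N(0,\Sigma)$, we have $\mathbb E\|P\zeta\|^2\le4/\eta$ and $\operatorname{Var}\|\zeta\|_Q^2\le2d/\eta^2$. By the Markov and Chebyshev inequalities, each of the four conditions fails with probability at most $1/8$. Thus $\Pr(\zeta\in\mathcal T)\ge1/2$.

Let $\mu$ be the law of $\zeta-P\zeta$ conditioned on $\zeta\in\mathcal T$. For $x\in\mathcal T$ and $\xi=x-Px$, we have $\|\xi\|\le\|x\|=O(\rho)$ and
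$$\|\xi\|^2=\operatorname{Tr}\Sigma+O(\rho),\qquad\|\xi\|_G^2\ge\|x\|_G^2-2\|x\|\,\|Px\|\ge\operatorname{Tr}(G\Sigma)-O(\rho).$$
So all such points satisfy (c). Moreover, any two of them satisfy $k(\xi')\le e^{K_1\rho}k(\xi)$ for some $K_1=K_1(\eta)\ge0$.

*The average interaction.* Since $\Sigma^{-1}-H=V^{-1}$ and $V\Sigma^{-1}=I+C$,
$$e^{\|x\|_H^2/2}\,\mathcal N(0,\Sigma)(dx)=\det(I+C)^{1/2}\,\mathcal N(0,V)(dx).$$
Also, $I+2V=(I+C)(I-C)^{-1}$. For independent $\zeta,\zeta'\sim\mathcal N(0,\Sigma)$, equation (A.1) therefore gives
$$\mathbb E\Big[k(\zeta-\zeta')\,e^{(\|\zeta\|_H^2+\|\zeta'\|_H^2)/2}\Big]=\det(I+C)\det(I+2V)^{-1/2}=\det(I-C^2)^{1/2}.$$
On $\mathcal T\times\mathcal T$, the exponential factor is at least $e^{\operatorname{Tr}(H\Sigma)-O(\rho)}$. On the same set, projecting onto $W^\perp$ multiplies $k(\zeta-\zeta')$ by at most $e^{64/\eta}$. Conditioning on this set costs a factor of at most four. Hence $\bar k:=\iint k(\xi-\xi')\,\mu(d\xi)\,\mu(d\xi')$ satisfies
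$$\log\bar k\le-\operatorname{Tr}(H\Sigma)+\tfrac12\log\det(I-C^2)+O(\rho).$$

*Expurgation.* Put $\tau=(K_1+1)\rho$, and draw $n=\lceil e^{-\tau}/(2\bar k)\rceil$ independent points $\xi_1,\dots,\xi_n$ from $\mu$. Call $i$ *good* if $\sum_{j\ne i}k(\xi_i-\xi_j)\le e^{-\tau}$. This sum has mean $(n-1)\bar k\le e^{-\tau}/2$, so each index is good with probability at least $1/2$.

Fix a realization with at least $n/2$ good indices, and let $\Xi$ consist of their points. These points are distinct, because $k(0)=1>e^{-\tau}$. Property (a) follows from the choice of $\tau$. Finally, $|\Xi|\ge e^{-\tau}/(4\bar k)$, so
$$2\log\Lambda\ge2\log|\Xi|-\operatorname{Tr}\Sigma-O(\rho)\ge\operatorname{Tr}\big((2H-I)\Sigma\big)-\log\det(I-C^2)-O(\rho).$$
Since $2H-I=-B$, this is (b). $\square$

We now add one or two rare atoms to the code, which we call *decoys*.

**Lemma B.2 (decoys).** *Take $W$, $\Xi$ and $\Lambda$ as in Lemma B.1. Choose one or two vectors $y_i\in W$ with $\|y_i\|\le3\rho$, and weights $a_i>0$ with $\sum_ia_i\le e^{-\rho}\Lambda$. Let $\nu$ be the normalization of the measure with mass $k(\xi)$ at each $\xi\in\Xi$ and mass $a_i$ at each $-y_i$.*

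*Consider any agent whose offset $\delta'=\theta_*-\omega$ lies in $W$, and put*
$$q_i=a_i\exp\!\big(-\delta'^\top y_i-\tfrac12\|y_i\|^2\big).$$
*Then:*

1. *The posterior error $Y=\theta-\theta_*$ always satisfies $\|Y\|=O(\rho)$.*
2. *With probability at least $1-e^{-\rho}$, the noise is a codeword $\xi\in\Xi$.*
3. *When the noise is the codeword $\xi$, the posterior law of $Y$ is within $e^{-\rho}$ in total variation of the law with weights proportional to $1$ at $0$ and $q_i$ at $\xi+y_i$.*

**Proof.** If two atoms coincide, treat them as separately labeled atoms. This does not change the posterior. Part 1 holds because $Y$ is a difference of two atoms. Part 2 follows from the bound on $\sum_ia_i$.

For part 3, use (A.2) with $n=\xi$. Since $\Xi\perp W$, the unnormalized posterior weights are as follows.

| Atom $n'$ | Value of $Y$ | Weight |
|---|---|---|
| $\xi$ | $0$ | $k(\xi)$ |
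| $-y_i$ | $\xi+y_i$ | $q_i\,k(\xi)$ |
| $\xi'\in\Xi\setminus\{\xi\}$ | $\xi-\xi'$ | $k(\xi')\,k(\xi-\xi')$ |

By Lemma B.1(a), the last row has total posterior probability at most $e^{-\rho}$. $\square$

### B.2 Proofs for the score disparity

**Proof of Theorem 4.1.** The upper bound follows from (2) and Corollary 3.3(1).

For the construction, let $K$ be the constant of Lemma B.1 for $B=0$. If $\rho<K+4$, the upper bound shows that any law works, provided that $K_0\ge2(K+4)$. Assume then that $\rho\ge K+4$, and put
$$v=\frac{D\theta_*}{\|D\theta_*\|},\qquad\rho'=\rho-K-4,\qquad y=\pm\rho'v-\delta.$$
Note that $\|y\|\le2\rho$. Apply Lemma B.2 with $B=0$, $W=\operatorname{span}(\delta,v)$ and the single decoy $y$, of weight $a=e^{-\rho}\Lambda$. Since $\rho^2-\rho'^2\ge(K+4)\rho$,
$$2\log q=2\log\Lambda-2\rho+\|\delta\|^2-\rho'^2\ge\rho^2-\rho'^2-(K+2)\rho\ge2\rho.$$
So when the noise is a codeword $\xi$,
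$$\hat\theta-\theta_0=\delta+\mathbb E[Y\mid S]=\pm\rho'v+\xi+O(\rho e^{-\rho}).$$
Because $v^\top\xi=0$, parts 1 and 2 of Lemma B.2 give
$$v^\top(\mathbb E\hat\theta-\theta_0)=\pm\rho'+O(\rho e^{-\rho})=\pm\rho+O(1).$$
Multiplying by $\|D\theta_*\|$ proves the theorem. $\square$

**Proof of Corollary 4.2.** The first claim is immediate from the upper bound. In the second case, $\mathcal F_s(\nu_-)<0$. Scale this noise by $\sigma\in[0,1]$. At $\sigma=0$ the disparity is $\|\theta_*\|_D^2>0$. By Lemma A.1 and the intermediate value theorem, it vanishes for some $\sigma$. $\square$

### B.3 Proofs for the utility disparity

We first choose the shape of the code and the position of the decoy. Fix $G\succ0$ with $\|G\|=1$ and an offset $\delta$, and let $\rho=\rho(\delta)$. For $0\le t<1$ and $y\in\mathbb R^d$, define
$$\ell(t,y)=\Psi(tG)-2\delta^\top y-\|y\|^2,\qquad R(t,y)=\|y\|_G^2+\operatorname{Tr}(G\Sigma_{tG}).$$
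The quantity $\ell$ measures how strongly a rare decoy can dominate the posterior. The quantity $R$ is the error that results when it does.

**Lemma B.3.** *For each $\eta\in(0,1/2)$ there are $t\in(0,1-\eta]$ and $y\in\mathbb R^d$ with*
$$\ell(t,y)=\eta\rho^2,\qquad\|\delta+y\|\le\rho,\qquad R(t,y)\ge(1-2\eta)\mathcal M(G,\delta).$$

**Proof.** By (B.1),
$$\ell(t,y)\le\rho^2-\|\delta+y\|^2.\tag{B.2}$$
Thus the second conclusion follows from the first. Let $y_t=-(I-tG)^{-1}\delta$. Completing the square gives
$$\ell(t,y)+tR(t,y)=\Phi(t)-\|y-y_t\|^2_{I-tG}.\tag{B.3}$$

The function $t\mapsto\ell(t,y_t)$ is continuous and equals $\rho^2$ at $t=0$. If it takes the value $\eta\rho^2$ at some $t\in(0,1-\eta]$, choose that $t$ and $y=y_t$.

Otherwise, choose $t=1-\eta$, so that $\ell(t,y_t)>\eta\rho^2$. Let $v$ be a unit vector with $Gv=v$ and $v^\top(\delta+y_t)\ge0$. By (B.2), $\ell(t,y_t+zv)\le\rho^2-z^2$ for $z\ge0$. Hence there is $z\in[0,\rho]$ such that $y=y_t+zv$ satisfies $\ell(t,y)=\eta\rho^2$. For this $y$,
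$$\|y-y_t\|^2_{I-tG}=\eta z^2\le\eta\rho^2.$$

In both cases, (B.3) and $\Phi(t)\ge\rho^2$ give
$$tR(t,y)\ge\Phi(t)-2\eta\rho^2\ge(1-2\eta)\Phi(t).$$
Dividing by $t$ completes the proof. $\square$

**Proof of Theorem 4.3.** The two bounds follow from (2) and Corollary 3.3(2). Under full disclosure, $\hat\theta=\theta_*$.

For the construction, note that both the error and $\mathcal M(D,\delta)$ are homogeneous of degree one in $D$. We may therefore assume that $\|D\|=1$. Write $\mathcal M=\mathcal M(D,\delta)$, so that $\rho^2\le\mathcal M\le6\rho^2$. Put $G=D$ and $\eta=\varepsilon/3$, and take $(t,y)$ from Lemma B.3. Then $\|y\|\le2\rho$.

Apply Lemma B.2 with $B=tD$, $W=\operatorname{span}(\delta,y,Dy)$ and the single decoy $y$, of weight $a=e^{-\rho}\Lambda$. If $\rho\ge(K+4)/\eta$, then
$$2\log q\ge\ell(t,y)-(K+2)\rho=\eta\rho^2-(K+2)\rho\ge2\rho.$$
So when the noise is a codeword $\xi$, we have $\hat\theta-\theta_*=\xi+y+O(\rho e^{-\rho})$. Since $\xi\perp Dy$, Lemma B.1(c) gives
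$$\|\xi+y\|_D^2=\|\xi\|_D^2+\|y\|_D^2\ge R(t,y)-K\rho.\tag{B.4}$$
Consequently,
$$\mathbb E\|\hat\theta-\theta_*\|_D^2\ge(1-2\eta)\mathcal M-K\rho-O(\rho^2e^{-\rho}).$$
Because $\mathcal M\ge\rho^2$, this is at least $(1-\varepsilon)\mathcal M$ once $\rho$ exceeds a constant depending only on $\varepsilon$. $\square$

**Proof of Corollary 4.4.** The first claim is immediate. In the second case, Theorem 4.3 gives a finitely supported law with $\mathcal F_u\le0$. Full disclosure gives $\mathcal F_u>0$. Scale the noise and apply Lemma A.1, as for Corollary 4.2. $\square$

## C Proofs for Unequal Priors

### C.1 Proofs for Section 5.1

**Proof of Theorem 5.1.** For $|\lambda|\le r/2$, let the subscript $\lambda$ refer to an agent with prior mean $\theta_0+\lambda u$. The law of $S$ does not depend on $\lambda$. By (1), the posterior at $\lambda$ is the posterior at $0$ reweighted by $e^{\lambda u^\top\theta}$. Each posterior has all exponential moments, so for every vector $v$,
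$$\frac d{d\lambda}\mathbb E_\lambda[v^\top\theta\mid S]=\operatorname{Cov}_\lambda(v^\top\theta,u^\top\theta\mid S).\tag{C.1}$$
Take $v=\pm A^{-1}\theta_*/\|A^{-1}\theta_*\|$, with the sign chosen so that $u^\top v=|\cos\varphi|$. Put $z(\lambda)=\mathbb E_\lambda[v^\top(\theta-\theta_0)]$. By Lemma 3.1,
$$|\mathcal F_s|=\|A^{-1}\theta_*\|\,|z(r/2)-z(-r/2)|.$$

*Upper bound.* Let $P$ be the orthogonal projection onto $\operatorname{span}(u,v)$, and let $X=P(\theta-\theta_0)$. We have $\rho(\delta-\lambda u)\le\rho+r/2$. Corollary 3.3(3) and the triangle inequality therefore give
$$(\mathbb E_\lambda\|X\|^2)^{1/2}\le\rho+r+\sqrt2<\bar\rho.$$
In particular, $|z|$ is bounded by a constant smaller than $\bar\rho$.

The covariance in (C.1) is at most $\operatorname{Tr}\operatorname{Cov}_\lambda(X\mid S)$ in absolute value. By the law of total variance, the expectation of this trace is at most
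$$\mathbb E_\lambda\|X\|^2-\|\mathbb E_\lambda X\|^2\le\bar\rho^2-z(\lambda)^2.$$
By Fubini's theorem, $z$ is absolutely continuous, and its derivative is almost everywhere the expectation of (C.1). Hence $|z'|\le\bar\rho^2-z^2$ almost everywhere, and $\operatorname{artanh}(z/\bar\rho)$ is $\bar\rho$-Lipschitz. For real numbers $a\ge b$,
$$\tanh a-\tanh b=\frac{2\sinh(a-b)}{\cosh(a+b)+\cosh(a-b)}\le2\tanh\frac{a-b}2.$$
It follows that $|z(r/2)-z(-r/2)|\le2\bar\rho\tanh(\bar\rho r/2)=T$.

*Construction.* Let $K$ be the constant of Lemma B.1 for $B=0$, and put
$$w=\frac{u+v}{\|u+v\|},\qquad\alpha=u^\top w=v^\top w=\sqrt{\frac{1+|\cos\varphi|}2},\qquad\rho'=\rho-(K+5+2r).$$
For large $K_\varepsilon$ we have $\rho'>0$. Apply Lemma B.2 with $B=0$, $W=\operatorname{span}(\delta,u,v)$ and the two decoys
$$y_\pm=\pm\rho'w-\delta,\qquad a_\pm=\tfrac12e^{-\rho}\Lambda.$$
Here $\|y_\pm\|\le2\rho$. The agent at $\lambda$ has offset $\delta-\lambda u\in W$, and
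$$2\log q_\pm=2\log a_\pm+\|\delta\|^2-\rho'^2+2\lambda u^\top y_\pm\ge\rho^2-\rho'^2-(K+3+2r)\rho\ge2\rho.$$
Moreover, $q_+/q_-=e^{2\lambda\alpha\rho'}$.

Suppose that the noise is a codeword $\xi$. Then the posterior of $\theta-\theta_0$ is within $2e^{-\rho}$ in total variation of the law on the two points $\xi\pm\rho'w$ with odds $e^{2\lambda\alpha\rho'}$. Under that two-point law, the covariance in (C.1) is $\alpha^2\rho'^2\operatorname{sech}^2(\lambda\alpha\rho')$. Parts 1 and 2 of Lemma B.2 now give
$$z'(\lambda)=\alpha^2\rho'^2\operatorname{sech}^2(\lambda\alpha\rho')+O(\rho^2e^{-\rho}).$$
Integrating over $\lambda$,
$$z(r/2)-z(-r/2)=2\alpha\rho'\tanh(\alpha\rho'r/2)+O(r\rho^2e^{-\rho}).$$

By concavity, $\tanh(cx)\ge c\tanh x$ for $c\in[0,1]$ and $x\ge0$. The main term is therefore at least $(\alpha\rho'/\bar\rho)^2T$. Also, $T\ge2(r+2)\tanh r\ge r$. Thus
$$z(r/2)-z(-r/2)\ge\Big(\alpha^2(\rho'/\bar\rho)^2-O(\rho^2e^{-\rho})\Big)T.$$
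Since $\alpha^2\ge1/2$, this is at least $(1-\varepsilon)\alpha^2T$ once $\rho/(1+r)$ exceeds a constant depending only on $\varepsilon$. $\square$

### C.2 Proofs for Section 5.2

**Proof of Theorem 5.3.** The upper bound is Corollary 3.3(2).

For the construction, put $G=A^{-1}$ and assume by homogeneity that $\|G\|=1$. Let $\delta_g=\theta_*-\omega_g$, so that $\delta_1=\delta-\frac r2u$ and $\delta_2=\delta+\frac r2u$. After relabeling the groups if necessary, we have $\mathcal M:=\mathcal M(G,\delta_1)=2\mathcal L_{\max}$.

Write $\rho_1=\rho(\delta_1)$. For $K_\varepsilon\ge1$, the hypothesis on $r$ implies
$$\rho\ge K_\varepsilon,\qquad\rho_1\ge\rho-r/2\ge\rho/2.$$
We use Lemmas B.1–B.3 with $\rho_1$ in place of $\rho$, with $\eta=\varepsilon/4$, and with $\ell$ defined using $\delta_1$.

*Positioning the decoy.* Take $(t,y^0)$ from Lemma B.3, so that $\|\delta_1+y^0\|\le\rho_1$ and $\|y^0\|\le2\rho_1$. Set $y=y^0\pm\frac\eta4\rho_1u$, with the sign chosen so that $|u^\top y|\ge\eta\rho_1/4$. Then $\|y\|\le3\rho_1$. Expanding the squares gives
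$$\ell(t,y)\ge\Big(\eta-\frac\eta2-\frac{\eta^2}{16}\Big)\rho_1^2\ge\frac\eta4\rho_1^2,\qquad R(t,y)\ge R(t,y^0)-\eta\rho_1^2\ge(1-3\eta)\mathcal M.$$

*Choosing its weight.* Take the code of Lemma B.1 for $B=tG$ and $W=\operatorname{span}(\delta_1,\delta_2,y,Gy)$. Give the decoy $y$ the weight
$$a=\exp\!\big(\delta^\top y+\tfrac12\|y\|^2\big).$$
Then
$$2\log a=\Psi(tG)-\ell(t,y)+r\,u^\top y\le2\log\Lambda+K\rho_1-\tfrac\eta4\rho_1^2+3r\rho_1.$$
For large $K_\varepsilon$, the right side is at most $2\log\Lambda-2\rho_1$. So Lemma B.2 applies to both groups.

*The two posteriors.* Let $q^{(g)}$ be the value of $q$ for group $g$. By the choice of $a$,
$$\log q^{(1)}=\tfrac r2\,u^\top y=-\log q^{(2)}.$$
The common absolute value $L$ of these logarithms satisfies $L\ge\eta r\rho_1/8\ge\eta K_\varepsilon/16$. Put $\chi=e^{-L}+e^{-\rho_1}$.

Suppose that the noise is a codeword $\xi$. The group with $q^{(g)}=e^{-L}$ has $\hat\theta_g-\theta_*=O(\rho_1\chi)$. The other group has $\hat\theta_g-\theta_*=\xi+y+O(\rho_1\chi)$. Which group is which does not depend on $\xi$. As in (B.4), we have $\|\xi+y\|_G^2\ge R(t,y)-K\rho_1$.

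By parts 1 and 2 of Lemma B.2, the value of $2\mathcal L_g$ is therefore $O(\rho_1^2\chi)$ for the first group. For the other group it is at least
$$(1-3\eta)\mathcal M-O(\rho_1+\rho_1^2\chi).$$
Finally, $\mathcal M\ge\rho_1^2$ by Lemma 2.2. Taking $K_\varepsilon$ large in terms of $\varepsilon$ makes both error terms at most $\eta\mathcal M$. Since $\eta=\varepsilon/4$, the theorem follows. $\square$
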